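# The Price of Asynchrony in Federated Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated contextual bandits (FCB) can be solved by alternating inverse gap weighting with an arbitrary federated learning (FL) protocol. The guarantee of Shi et al. (2024) for this reduction carries a factor $c^{5/2}$, where $c$ measures how unevenly the agents' activity changes between epochs. We determine the optimal factor. With the same FL calls and no additional information, a context-dependent exploration rate reduces it to $c^{3/2}$. If $c$ is known, the factor is $c$, or $c^{3/4}$ when all agents have equally many arms. If the schedule is known, it is $c^{1/2}$. Each factor is matched up to a universal constant by a lower bound for black-box reductions. For known schedules, we also give a convex program that determines the optimal black-box regret of every individual schedule, including those with idle agents, up to the square root of a logarithm.

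## 1 Introduction

Federated learning lets many agents fit one model while keeping their data local (McMahan et al., 2017). In federated contextual bandits, the agents must also decide which data to collect. The FedIGW algorithm of Shi et al. (2024) separates the two tasks. An FL protocol estimates the reward function after each epoch, and inverse gap weighting (IGW) turns the estimate into the next epoch's policy. Their main theorem converts the protocol's excess risk into a regret bound.

This conversion is costly when agents run on different clocks. An FL protocol is accurate on the mixture of agents that supplied its data, whereas regret is incurred on the next epoch's mixture. The theorem pays $c^{5/2}$ for this change. We identify how much must be paid.

| Known in advance | Shi et al. (2024) | This work, any arm counts | This work, equal arm counts |
|---|---|---|---|
| Nothing about the clocks | $O(c^{5/2})$ | $\Theta(c^{3/2})$ | $\Theta(c^{3/2})$ |
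| The bound $c$ | $O(c^{5/2})$ | $\Theta(c)$ | $\Theta(c^{3/4})$ |
| The schedule | $O(c^{5/2})$ | $\Theta(c^{1/2})$ | $\Theta(c^{1/2})$ |

*Table 1: The factor paid for asynchrony. In the first row, one algorithm must serve all $c\ge1$, with a constant factor at $c=1$. For equal arm counts, the proof of Shi et al. gives $c^2$.*

The contributions are as follows.

- **Optimal regret under unknown clocks.** We explore more at contexts where the previous policy neglected an arm that now looks good. The resulting regret in an epoch is controlled by the last two FL errors alone (Theorem 4.1).
- **A characterization for every known schedule.** A convex program bounds the regret from above and, up to the square root of a logarithm, from below (Theorems 4.2 and 4.3).
- **Matching lower bounds.** Every new entry of Table 1 is optimal for black-box reductions. The trade-off behind the exponents $3/2$ and $3/4$ holds, up to a logarithm, even if all raw data are pooled after each epoch (Theorem 4.4).

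**Key related works.** IGW is due to Abe and Long (1999). It was combined with online regression by Foster and Rakhlin (2020), and with offline regression by Simchi-Levi and Xu (2022). The latter's coverage argument, which builds on Agarwal et al. (2014), underlies both FedIGW and our analysis. Agarwal et al. (2023) also combine regression-based bandits with FL.

We borrow the method of proving regret inequalities separately at each context from Qin and Zhang (2026). They also treat context shift, but compare all context distributions with one fixed reference distribution. Here only consecutive epochs are comparable, and the total shift can be exponential in the number of epochs. Replaying past policies at the current context appears in Xu and Zeevi (2020). Data-dependent IGW rates were used for gap-dependent bounds by Foster et al. (2021).

Qiao and Wu (2026) study externally imposed batch lengths for non-contextual bandits. Asynchronous linear bandits are treated by Li and Wang (2022) and He et al. (2022), using protocols specific to linear models.

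## 2 Federated Contextual Bandits

### 2.1 Problem Formulation

**Agents.** There are $M$ agents, and agent $m$ has $K_m\ge2$ arms. At each of its steps, a context and a reward vector in $[0,1]^{K_m}$ are drawn independently from $\mathcal D_m$. The agent sees the context, chooses an arm and observes that arm's reward. Mean rewards are given by a common function $f^*$ in a class $\mathcal F$. The regret $\mathrm{Reg}$ is the expected shortfall from the best arm, summed over all steps of all agents.

**Clocks.** Agent $m$ takes $E_{m,l}$ steps in epoch $l\in[L]$. This deterministic array is the *schedule*. Write
$$N_l=\sum_mE_{m,l},\qquad W_l=\sum_mK_mE_{m,l},\qquad \bar K_l=W_l/N_l .$$
When all entries are positive, let $\overline c_l$ and $\underline c_l$ be the largest and smallest values of $E_{m,j}/E_{m,j-1}$ over all $m$ and $2\le j\le l$. Put $c_l=\overline c_l/\underline c_l$ and $c_1=1$. We omit the subscript when $l=L$, and call $c$ the *ratio* of the schedule.

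**Federation.** In epoch $l$, agent $m$ draws arms from a kernel $p_{m,l}(\cdot\mid x)$ fixed at the start of the epoch. The FL protocol then returns an estimate $\hat f_{l+1}$. Set $\hat f_1=0$ and
$$e_{m,l}(x)=\sum_a p_{m,l}(a\mid x)\big(\hat f_{l+1}(x,a)-f^*(x,a)\big)^2 .$$
We assume only the excess risk bound of Shi et al. (2024, Definition C.1):
$$\sum_m E_{m,l}\,\mathbb E[e_{m,l}(x_m)]\le B_l:=N_l\,\mathcal E_l. \tag{1}$$
Here $x_m$ is a fresh context of agent $m$, and $\mathcal E_l>0$ is known by the end of epoch $l$.

### 2.2 The Current Cost of Asynchrony

Define the benchmark
$$\mathcal R=N_1+\sum_{l=2}^L\mathcal R_l,\qquad \mathcal R_l=N_l\sqrt{\bar K_l\,\mathcal E_{l-1}} .$$
Theorem 4.1 of Shi et al. (2024) states that FedIGW has regret $O(N_1+c^{5/2}\sum_{l\ge2}\mathcal R_l)$. Its proof assumes nondecreasing learning rates, that is,
$$\bar K_l/\mathcal E_l\ \text{ is nondecreasing in } l. \tag{2}$$
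We use (2) only for unknown clocks.

## 3 Algorithm Design: Exploration That Follows the Clocks

For $\phi\in\mathbb R^K$, fix a maximizing arm $b$ and define the gaps $\theta(a)=\phi(b)-\phi(a)$. The distribution $p=\mathrm{IGW}(\phi,g)$ gives probability $1/(K+g\theta(a))$ to each $a\ne b$ and the remainder to $b$. Since $p(b)\ge1/K$,
$$1/p(a)\le K+g\theta(a)\ \text{ for all }a,\qquad \sum_ap(a)\theta(a)\le K/g. \tag{3}$$
The rate $g=\infty$ means playing $b$.

### 3.1 Unknown Clocks

**Algorithm 1** (parameter $\rho>0$). Play uniformly in epoch 1. In epoch $l\ge2$, set
$$\gamma_l=\rho^{-1}\sqrt{\bar K_{l-1}/\mathcal E_{l-1}},\qquad h_l=\sqrt{c_{l-1}} .$$
At context $x$, agent $m$ computes the gaps $\theta_l$ of $\hat f_l(x,\cdot)$ and the *coverage deficit*
$$D_l=\max\Big\{h_lK_m,\ \max_a\Big[\frac1{p_{m,l-1}(a\mid x)}-2\gamma_l\theta_l(a)\Big]\Big\}.$$
It plays $p_{m,l}(\cdot\mid x)=\mathrm{IGW}(\hat f_l(x,\cdot),g_l)$ with $g_l=\gamma_lh_lK_m/D_l$.

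The deficit is large when an arm looks good but was rarely sampled at this context. The new estimate is unreliable there, so the agent lowers its rate. The previous kernel is evaluated recursively from the stored models. The FL calls are those of FedIGW, and only past epoch lengths are used.

### 3.2 Known Clocks

Now suppose that the schedule and the budgets $B_l$ are known, and allow $E_{m,l}=0$. Let $J_{m,l}=\{0\}\cup\{1\le j<l:E_{m,j}>0\}$. Let $Z$ be the set of nonnegative arrays $(z_{m,j})_{j\in J_{m,L}}$ satisfying
$$z_{m,0}=1,\qquad \sum_mE_{m,j}z_{m,j}^2/K_m\le B_j\quad(1\le j<L).$$
Define
$$\Delta_{m,l}(z)=\min_{j\in J_{m,l}}z_{m,j},\qquad \Gamma=\max_{z\in Z}\sum_{m,l}E_{m,l}\,\Delta_{m,l}(z). \tag{4}$$
In this program, the protocol distributes its permitted error among the agents, and each agent pays for the best estimate it has received so far.

Given probability vectors $w_{m,l}$ on $J_{m,l}$, define the loads $u_{m,j}=\sum_{l>j}E_{m,l}w_{m,l}(j)$, with $u_{m,L}=0$. The bilinear function $\sum_{m,j}u_{m,j}z_{m,j}$ is defined on compact convex sets. It therefore has a saddle point $(w,z)$, minimizing over $w$ and maximizing over $z$, and its value is $\Gamma$.

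**Algorithm 2.** Compute such a saddle point. If $l\ge1$ and $u_{m,l}>0$, set $\gamma_{m,l}=K_m/z_{m,l}$. In epoch $l$, agent $m$ plays
$$\mathrm{IGW}\Big(\sum_jw_{m,l}(j)\hat f_{j+1}(x,\cdot),\ g_{m,l}\Big),\qquad
g_{m,l}=\begin{cases}\dfrac{\gamma_{m,l}E_{m,l}}{E_{m,l}+u_{m,l}},&u_{m,l}>0,\\[2mm] \infty,&u_{m,l}=0.\end{cases} \tag{5}$$
Thus an agent explores more when the estimate being trained will carry a large future load.

## 4 Theoretical Guarantees: Optimal Dependence on the Clocks

### 4.1 General Guarantees

**Theorem 4.1 (Unknown clocks).** Suppose that all $E_{m,l}$ are positive and that (1) and (2) hold. Algorithm 1 satisfies
$$\mathrm{Reg}\le N_1+\sum_{l=2}^L\Big(6\rho\sqrt{\bar K_l/\bar K_{l-1}}+\frac{337\,c^{3/2}}{\rho}\Big)\mathcal R_l .$$

Since $\bar K_l/\bar K_{l-1}\le c$, the choices $\rho=1$ and $\rho=\sqrt c$ give factors $O(c^{3/2})$ and $O(c)$. With equal arm counts, $\rho=c^{3/4}$ gives $O(c^{3/4})$.

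**Theorem 4.2 (Known clocks).** Under (1), Algorithm 2 satisfies $\mathrm{Reg}\le14\,\Gamma$ on every schedule. If all $E_{m,l}$ are positive, then
$$\Gamma\le N_1+\sum_{l=2}^L\Big(B_{l-1}\sum_m\frac{K_mE_{m,l}^2}{E_{m,l-1}}\Big)^{1/2}\le N_1+\sqrt c\sum_{l=2}^L\mathcal R_l .$$

### 4.2 Matching Lower Bounds

A *learner* chooses all kernels at the start of each epoch, possibly at random. It may know $\mathcal F$ and the context distributions. It has *no foresight* if its kernels in epoch $l$ depend on the schedule only through earlier epochs.

A learner is *black-box* if the collected data affect its kernels only through the FL outputs. FedIGW and both algorithms above are black-box. As in the oracle lower bounds of Foster et al. (2024), the protocol is then part of the instance. It may depend on $f^*$ and the kernels, provided it satisfies (1) for all kernels.

Let $T_{m,l}=\sum_{j\le l}E_{m,j}$ and $H=\min\{L,\,1+\ln\max_mT_{m,L}\}$.

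**Theorem 4.3 (Every schedule).** Fix any schedule, arm counts and positive budgets. Every black-box learner, even one that knows the schedule, has an instance on which
$$\mathrm{Reg}\ge\frac1{16}\max_{z\in Z}\sum_m\Big(\sum_lE_{m,l}T_{m,l}\Delta_{m,l}(z)^2\Big)^{1/2}\ge\frac{\Gamma}{16\sqrt H}.$$

For unknown clocks, fix integers $c,K\ge2$ and $L\ge3$, and a number $B>0$ with $2^L\ge KBc^2$. Take $c^2$ agents with $K$ arms each. The *regular schedule* has $E_{m,l}=2^l$ and ratio 1. The *surge schedule* of agent $i$ changes only two entries,
$$E_{i,L-1}=c\,2^{L-1},\qquad E_{i,L}=c^2\,2^L,$$
and has ratio $c$. Put $U=\sqrt{KBc^22^L}$. If $B_l=B$ for all $l$, these schedules all have $\mathcal R=O(c^2+U)$.

**Theorem 4.4 (Two surges).** For every $R\ge U$, there are a class $\mathcal F$ with $|\mathcal F|\le3Kc^2$ and a function $f_0\in\mathcal F$ with the following property. Suppose a learner without foresight has regret at most $R$ in the first $L-1$ regular epochs when $f^*=f_0$ and every FL output is $f_0$. Then, on some surge schedule and instance with this class,
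$$\mathrm{Reg}\ge\frac{c^{3/2}U^2}{128R}.$$
This holds in both of the following cases:

1. The learner is black-box and $B_l=B$.
2. The learner sees all raw data from past epochs, and $B=1/160$.

**Corollary 4.5.** All six new entries of Table 1 are optimal up to universal constants among black-box learners.

**Remark 4.6 (A finite function class).** Least squares has weighted squared error at most $25\ln(|\mathcal F|/\delta)/N_l$ with probability $1-\delta$ (Shi et al., 2024, Lemma D.2). Integrating gives (1) with $B_l=25(1+\ln|\mathcal F|)$. For $1\le\rho\le c^{3/4}$ and large $L$, the product of Algorithm 1's regular and surge regrets is therefore within $O(\log(cK))$ of the product forced by case 2. Access to raw data cannot improve the power of $c$ in this trade-off.

## 5 Flexible Extensions: Personalization and Agent-Triggered Epochs

### 5.1 Personalized Learning

The upper bounds are proved for each agent and context separately, and then summed using (1). They hold unchanged if the reward functions and FL outputs depend on $m$.

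### 5.2 Removing the Dependence on Clocks

The lower bounds concern common, prescribed epochs. The dependence on $c$ disappears if agents end their own epochs and pass an online regression state through the server.

Let $\mathcal F$ be a finite class of at least two $[0,1]$-valued functions. Let agent $m$ take $T_m\ge1$ steps, interleaved in any deterministic order. Suppose a bound $W\ge\sum_mK_mT_m$ is known, and set $\gamma=\sqrt{W/\ln|\mathcal F|}$.

Each agent uses local blocks of lengths $1,2,4,\dots$ and plays IGW with rate $\gamma/3$, starting from the estimate zero. The server stores weights on $\mathcal F$, initially uniform. On finishing a block, an agent does the following:

1. It downloads the weights.
2. For each sample $(x,a,y)$ of the block, it records the weighted mean of $\mathcal F$ and then multiplies the weight of each $f$ by $\exp(-(f(x,a)-y)^2/2)$.
3. It uploads the weights and takes the average of the recorded functions as its next estimate.

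**Proposition 5.1.** This procedure has $\mathrm{Reg}\le8M+54\sqrt{W\ln|\mathcal F|}$, and agent $m$ contacts the server at most $\log_2(T_m+1)$ times.

This is the centralized rate up to the additive term $8M$. However, the protocol is no longer arbitrary, and its messages contain $|\mathcal F|$ numbers.

## 6 Conclusions

We determined the optimal worst-case cost of asynchrony when federated contextual bandits are reduced to an arbitrary FL protocol. The cost depends polynomially on what is known about the clocks. Two questions remain open: closing the $\sqrt H$ gap for individual schedules, and handling clocks that react to rewards.

## A Proofs for Section 4.1

### A.1 Notations

In the lemmas below, we fix an agent, a context and a realization of all FL outputs, and suppress $m$ and $x$. Let $f$ be the vector of mean rewards and $a^*$ a best arm. Put
$$d(a)=f(a^*)-f(a),\qquad r_l=\sum_ap_l(a)d(a).$$
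Because kernels are fixed within epochs, $\mathrm{Reg}=\sum_{m,l}E_{m,l}\,\mathbb E[r_{m,l}(x_m)]$.

### A.2 Proof of Theorem 4.1

Both $\gamma_l$ and $h_l$ are nondecreasing, $h_l\ge1$, and $g_l\le\gamma_l$. The first lemma shows that a large deficit forces one of the last two estimates to have a large error.

**Lemma A.1.** We have $D_2=K$. For $l\ge2$,
$$D_{l+1}\le2h_{l+1}K+56\gamma_l^2(e_{l-1}+e_l).$$

*Proof.* The first claim holds because $p_1$ is uniform and $h_2=1$. For the second, assume $D_{l+1}>2h_{l+1}K$. Let $a$ attain the inner maximum defining $D_{l+1}$, and write $\theta=\theta_l(a)$. By (3),
$$2h_{l+1}K<D_{l+1}\le K+g_l\theta-2\gamma_{l+1}\theta_{l+1}(a).$$
Hence $g_l\theta>h_lK+2\gamma_l\theta_{l+1}(a)$. Since $g_l=\gamma_lh_lK/D_l\le\gamma_l$, we obtain
$$\theta_{l+1}(a)<\theta/2,\qquad K\le D_l<\gamma_l\theta,\qquad D_{l+1}\le2\gamma_l\theta. \tag{6}$$

Let $b$ maximize $\hat f_l$. Then $b\ne a$, since $\theta>0$. The definition of $D_l$, together with (3) and (6), gives
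$$\frac1{p_{l-1}(a)}+\frac1{p_{l-1}(b)}\le2D_l+2\gamma_l\theta\le4\gamma_l\theta,\qquad
\frac1{p_l(a)}+\frac1{p_l(b)}\le2K+g_l\theta\le3\gamma_l\theta .$$
Now $\hat f_l(b)-\hat f_l(a)=\theta$, whereas $\hat f_{l+1}(b)-\hat f_{l+1}(a)\le\theta_{l+1}(a)<\theta/2$. Comparing both differences with $f(b)-f(a)$ and applying Cauchy–Schwarz,
$$\theta/2\le\sqrt{4\gamma_l\theta\,e_{l-1}}+\sqrt{3\gamma_l\theta\,e_l}\le\sqrt{7\gamma_l\theta\,(e_{l-1}+e_l)} .$$
Thus $\theta\le28\gamma_l(e_{l-1}+e_l)$, and the last inequality of (6) finishes the proof. ∎

**Lemma A.2.** For $l\ge2$, with the last term omitted when $l=2$,
$$r_l\le\frac{6K}{\gamma_l}+169\,h_l\gamma_le_{l-1}+\frac{168\,\gamma_{l-1}^2}{h_l\gamma_l}e_{l-2}.$$

*Proof.* Put $\eta=\frac12\big(h_l\gamma_le_{l-1}+D_l/(h_l\gamma_l)\big)$. The definition of $D_l$, the AM–GM inequality and $h_l\ge1$ give, for every arm,
$$|\hat f_l(a)-f(a)|\le\sqrt{e_{l-1}\big(D_l+2\gamma_l\theta_l(a)\big)}\le\eta+\theta_l(a).$$
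It follows that $f(a^*)\le\max\hat f_l+\eta$ and $f(a)\ge\max\hat f_l-\eta-2\theta_l(a)$. By (3),
$$r_l\le2\eta+\frac{2K}{g_l}=h_l\gamma_le_{l-1}+\frac{3D_l}{h_l\gamma_l}.$$
Apply Lemma A.1 and, for $l\ge3$, use $\gamma_{l-1}^2/(h_l\gamma_l)\le h_l\gamma_l$. ∎

*Proof of Theorem 4.1.* Epoch 1 costs at most $N_1$. By (1),
$$\sum_mE_{m,l}\,\mathbb E e_{m,l-1}\le\overline c\,B_{l-1},\qquad \sum_mE_{m,l}\,\mathbb E e_{m,l-2}\le\overline c\;\overline c_{l-1}B_{l-2},$$
for $l\ge2$ and $l\ge3$ respectively. Moreover,
$$\gamma_{l-1}^2B_{l-2}=\frac{W_{l-2}}{\rho^2}\le\frac{W_{l-1}}{\rho^2\underline c_{l-1}}=\frac{\gamma_l^2B_{l-1}}{\underline c_{l-1}} .$$
Since $\overline c_{l-1}/\underline c_{l-1}=h_l^2$, Lemma A.2 bounds the regret of epoch $l$ by
$$6W_l/\gamma_l+337\,\overline c\,h_l\gamma_lB_{l-1}.$$
The first term equals $6\rho\sqrt{\bar K_l/\bar K_{l-1}}\,\mathcal R_l$. For the second, use $h_l\le\sqrt c$ and
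$$\gamma_lB_{l-1}=\rho^{-1}\sqrt{W_{l-1}N_{l-1}\mathcal E_{l-1}}\le\mathcal R_l/(\rho\,\underline c).\qquad∎$$

### A.3 Proof of Theorem 4.2

**Lemma A.3.** For arbitrary weights $w$ and positive numbers $\gamma_j$, rule (5) satisfies
$$\sum_lE_lr_l\le8u_0+\sum_{j\ge1:\,u_j>0}\Big(8u_j\gamma_je_j+\frac{(4u_j+2E_j)K}{\gamma_j}\Big).$$

*Proof.* Define
$$\sigma(\phi)=\max_a\{|\phi(a)-f(a)|-d(a)/2\}.$$
This function is convex and nonnegative, and $\sigma(0)\le1$. Let $\theta$ be the gaps of $\phi$. Applying the definition of $\sigma$ at $a$ and a maximizer of $\phi$, and then at $a$ and $a^*$, gives
$$\theta(a)\le\tfrac32d(a)+2\sigma(\phi),\qquad d(a)\le2\theta(a)+4\sigma(\phi). \tag{7}$$
Let $s_l$ be the value of $\sigma$ at the averaged estimate used in epoch $l$. By (3) and (7),
$$r_l\le2K/g_l+4s_l. \tag{8}$$

If $j\ge1$ and $u_j>0$, then AM–GM, (3) and (7) give
$$|\hat f_{j+1}(a)-f(a)|\le\sqrt{\frac{e_j}{p_j(a)}}\le\gamma_je_j+\frac{K+g_j\big(\frac32d(a)+2s_j\big)}{4\gamma_j}.$$
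Since $g_j\le\gamma_j$ and $u_jg_j/\gamma_j\le E_j$, this implies
$$u_j\,\sigma(\hat f_{j+1})\le u_j\Big(\gamma_je_j+\frac K{4\gamma_j}\Big)+\frac{E_js_j}2 .$$
By convexity, $S=\sum_lE_ls_l$ therefore satisfies
$$S\le\sum_{j\ge0}u_j\,\sigma(\hat f_{j+1})\le u_0+\sum_{j\ge1:\,u_j>0}u_j\Big(\gamma_je_j+\frac K{4\gamma_j}\Big)+\frac S2 .$$
Solve for $S$ and sum (8) with weights $E_l$. The exploration term $2KE_l/g_l$ equals $2K(E_l+u_l)/\gamma_l$ if $u_l>0$, and is zero otherwise. ∎

*Proof of Theorem 4.2.* We use both optimality conditions of the saddle point.

First, fix $j\ge1$ such that some $u_{m,j}$ is positive. The vector $z_{\cdot,j}$ maximizes $\sum_mu_{m,j}z_{m,j}$ under its quadratic constraint. By the equality case of Cauchy–Schwarz, there is $\lambda_j>0$ with
$$K_mu_{m,j}=\lambda_jE_{m,j}z_{m,j},\qquad \sum_mu_{m,j}z_{m,j}=\lambda_jB_j .$$
In particular, $\gamma_{m,j}$ is finite whenever $u_{m,j}>0$, and then $u_{m,j}\gamma_{m,j}=\lambda_jE_{m,j}$. By (1),
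$$\sum_{m:\,u_{m,j}>0}u_{m,j}\gamma_{m,j}\,\mathbb Ee_{m,j}\le\sum_mu_{m,j}z_{m,j}.$$

Second, if $u_{m,j}>0$, then $E_{m,l}w_{m,l}(j)>0$ for some $l>j$. Optimality of $w$ gives $z_{m,j}=\Delta_{m,l}(z)\le\Delta_{m,j}(z)$.

Lemma A.3 now yields
$$\mathrm{Reg}\le12\sum_m\sum_{j\ge0}u_{m,j}z_{m,j}+2\sum_m\sum_{j\ge1}E_{m,j}\Delta_{m,j}(z)=14\,\Gamma .$$

For the bounds on $\Gamma$, use $\Delta_{m,l}\le z_{m,l-1}$ and Cauchy–Schwarz. Then use $\sum_mK_mE_{m,l}^2/E_{m,l-1}\le\overline c\,W_l$ and $B_{l-1}\le N_l\mathcal E_{l-1}/\underline c$. ∎

## B Proofs for Section 4.2

Given a target function for each epoch, the *guarded protocol* returns the target if its weighted error under the kernels actually used is at most $B_l$. Otherwise it returns $f^*$. It satisfies (1) for all kernels. In the constructions below, rewards are Bernoulli and the agents have disjoint context sets.

### B.1 Proof of Theorem 4.3

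**The instance.** Fix $z\in Z$ and discard agents that never act. For each remaining agent, suppress $m$, set $\Delta_{L+1}=0$, and let $v_j=\Delta_j^2-\Delta_{j+1}^2$ for $j\in[L]$. These numbers are nonnegative and sum to one. Define $Y\ge0$ by
$$Y^2=\sum_jv_jT_j^2=\sum_l(T_l^2-T_{l-1}^2)\Delta_l^2\ge\sum_lE_lT_l\Delta_l^2 .$$
We have $Y>0$, because $\Delta_l=1$ in the agent's first active epoch. Put
$$\delta_j=(1+T_j^2/Y^2)^{-1/2},\qquad q_j=v_j/(2\delta_j^2).$$
Then $\delta_j\le1$ and $\sum_jq_j=1$.

Give the agent $n$ contexts of each type $j$, each with probability $q_j/n$. At a context $x$ of type $j$, one arm $a_x$ has mean $\delta_j$ and the others have mean zero. Draw all $a_x$ independently and uniformly. The target after epoch $l$ equals $f^*$ on types $j\le l$ and zero on the other types. Let $\mathcal F$ contain all these reward functions and targets.

**The protocol returns its targets.** Consider an auxiliary run in which the targets are always returned. The kernels of epoch $l$ are then independent of the arms $a_x$ of types $j\ge l$. Conditionally on these kernels,
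$$A_{m,j,l}=\frac1n\sum_{x\text{ of type }j}p_{m,l}(a_x\mid x)\qquad(j\ge l)$$
is an average of independent $[0,1]$-valued variables with mean $1/K_m$. For large $n$, Hoeffding's inequality and a union bound show that, with probability at least $1/2$, every such average is at most $3/(2K_m)$.

On this event, the weighted error of the target after epoch $l<L$ is
$$\sum_mE_{m,l}\sum_{j>l}\frac{v_{m,j}}2A_{m,j,l}\le\frac34\sum_m\frac{E_{m,l}\Delta_{m,l+1}^2}{K_m}\le B_l .$$
Hence the guarded run coincides with the auxiliary run on this event.

**The regret.** On the same event, $1-A_{m,j,l}\ge1/4$. The kernels of each agent therefore incur regret at least
$$\frac14\sum_lE_l\sum_{j\ge l}q_j\delta_j=\frac18\sum_j\frac{v_jT_j}{\delta_j}\ge\frac18\sum_j\frac{v_jT_j^2}Y=\frac Y8 .$$
Some choice of the arms thus gives $\mathrm{Reg}\ge\sum_mY_m/16$, which proves the first inequality. The second follows from Cauchy–Schwarz and $\sum_{l:E_l>0}E_l/T_l\le H$. ∎

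### B.2 Proof of Theorem 4.4

Each agent has one context and arms $0,\dots,k$, where $k=K-1$. Put
$$\varepsilon=\frac{Bc^2k}{8R},\qquad\delta=\frac\varepsilon{\sqrt c},\qquad Q=\frac B{4\varepsilon^2}.$$
Since $R\ge U\ge KBc^2$, we have $\varepsilon\le1/8$.

Under $f_0$, arm 0 has mean $1/2$ and all other arms have mean $1/2-\varepsilon$. For $a\ge1$ and $s\in\{-1,0,1\}$, let $f_{i,a,s}$ change the mean of agent $i$'s arm $a$ to $1/2+s\delta$. These $1+3c^2k$ functions form $\mathcal F$.

Consider the regular run under $f_0$. By the regret assumption, some pair $(i,a)$ with $a\ge1$ satisfies
$$\mathbb E_0\sum_{l<L}2^lp_{i,l}(a)\le\frac R{\varepsilon c^2k}=\frac Q2 .$$
The event $G=\{\sum_{l<L}2^lp_{i,l}(a)\le Q\}$ thus has $\mathbb P_0(G)\ge1/2$. As the learner has no foresight, $G$ is determined by its internal randomness and the first $L-2$ epochs. The regular and surge schedules agree on those epochs.

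Use the surge schedule of agent $i$, with reward function $f_+=f_{i,a,1}$ or $f_-=f_{i,a,-1}$. Write $p=p_{i,L}(a)$. We claim that
$$\mathbb E_+[\mathbf 1_G(1-p)]+\mathbb E_-[\mathbf 1_G\,p]\ge1/4. \tag{9}$$

*Case 1.* Use the guarded protocol with target $f_0$ after epochs $1,\dots,L-2$ and target $f_{i,a,0}$ after epoch $L-1$. Give all three runs the same internal randomness, and suppose that $G$ holds in the run under $f_0$.

Under either $f_\pm$, the earlier targets have weighted error at most $Q(2\varepsilon)^2=B$, and the last has error at most $cQ\delta^2\le B$. By induction over the epochs, both runs receive these targets and use the kernels of the $f_0$ run through epoch $L-1$. They then choose the same $p$, so the left side of (9) is at least $1/2$.

*Case 2.* Modify the learner so that agent $i$ switches permanently to arm 0 at the first epoch $l<L$ in which $\sum_{j\le l}2^jp_{i,j}(a)$ would exceed $Q$. Then $G$ is the event that no switch occurs. The left side of (9) is unchanged, so we may analyze the modified learner.

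For means $y,y'\in[3/8,5/8]$, the Bernoulli divergence is at most $(y-y')^2/(y'(1-y'))\le5(y-y')^2$. The chain rule gives
$$\begin{aligned}
\mathrm{KL}(\mathbb P_0\|\mathbb P_+)&\le5Q(2\varepsilon)^2=5B&&\text{on the first }L-2\text{ epochs},\\
\mathrm{KL}(\mathbb P_+\|\mathbb P_-)&\le5cQ(2\delta)^2=5B&&\text{on the first }L-1\text{ epochs}.
\end{aligned}$$
With $B=1/160$, Pinsker's inequality bounds both total variation distances by $1/8$. The left side of (9) is then at least $\mathbb P_+(G)-1/8\ge1/4$.

In either case, agent $i$'s regret per step in epoch $L$ is at least $\delta(1-p)$ under $f_+$ and at least $\delta p$ under $f_-$. By (9), one of the two instances has
$$\mathrm{Reg}\ge\frac{c^22^L\delta}8=\frac{c^{3/2}\,kBc^22^L}{64R}\ge\frac{c^{3/2}U^2}{128R}.\qquad∎$$

### B.3 Proof of Corollary 4.5

Say that a learner has factor $A\ge1$ at ratio $c$ if $\mathrm{Reg}\le A\mathcal R$ for all instances and all schedules, of any length, that have ratio at most $c$ and satisfy (2). It suffices to consider integers $c\ge2$. Take $B_l=1$ and $L$ large. Every schedule below has increasing $W_l$, so (2) holds.

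**Nothing known.** Suppose a learner has factors $A_1$ and $A_c$ at ratios 1 and $c$. Theorem 4.4 with $R=\Theta(A_1U)$ gives $A_1A_c=\Omega(c^{3/2})$.

**Known $c$, equal arm counts.** One factor $A$ applies to both the regular and the surge schedules. Hence $A^2=\Omega(c^{3/2})$.

**Known $c$, arbitrary arm counts.** Take $K=c$. Add an agent with two zero-reward arms and $c^32^l$ steps in epoch $l$ of every schedule. The proof of Theorem 4.4 is unaffected, and the regular and surge schedules still have $\mathcal R=O(U)$.

For $2\le j<L$, consider the schedule that is regular for $j-1$ epochs, gives each of the original $c^2$ agents $c2^j$ steps in epoch $j$, and then stops. It has ratio $c$ and
$$\mathcal R=O\big(c^3+\sqrt c\,2^{(j-L)/2}U\big).$$
Without foresight, the regret in its last epoch is exactly $c$ times the regret in regular epoch $j$. Summing over $j$, the regular regret before epoch $L$ is $O(ALc^2+AU/\sqrt c)$, whichever class $\mathcal F$ is used. For large $L$, we may therefore apply Theorem 4.4 with $R=\Theta((1+A/\sqrt c)U)$. This gives $A(1+A/\sqrt c)=\Omega(c^{3/2})$, so $A=\Omega(c)$.

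**Known schedule.** On the surge schedule of agent $i$, set $z_{i,j}=\sqrt{K/(c2^{L-1})}\le1$ for $1\le j<L$, and set the other free coordinates to zero. This array lies in $Z$. The first inequality of Theorem 4.3 gives
$$\mathrm{Reg}\ge E_{i,L}\,z_{i,L-1}/16=\sqrt{2c}\,U/16 .\qquad∎$$

## C Proof of Proposition 5.1

We use an online-to-batch conversion. For square loss on $[0,1]$, the exponentially weighted mean with rate $1/2$ has cumulative loss at most $2\ln|\mathcal F|$ above that of any $f\in\mathcal F$, on every sequence (Cesa-Bianchi and Lugosi, 2006, Section 3.3).

Order the samples of completed blocks as they are processed. A block's kernel depends only on samples processed before that block, and no other agent uses its data before it is processed. Conditionally on the earlier samples in this order, each sample is therefore drawn from its agent's distribution and its block's kernel. Its expected excess loss equals the squared error of the recorded predictor under that law. Jensen's inequality gives
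$$\sum_m\ \sum_{j\text{ completed}}2^{j-1}\,\mathbb Ee_{m,j}\le2\ln|\mathcal F| .$$

Suppose agent $m$ completes $J$ blocks. Then $2^J-1\le T_m$, which proves the bound on contacts. Extend block $J+1$ to its full length, which can only increase regret. Apply Lemma A.3 with $E_j=2^{j-1}$, $\gamma_j=\gamma$, and all weight on the latest estimate. Then $u_0=1$, and for $1\le j\le J$ we have $u_j=2^j$ and $g_j=\gamma/3$.

The last block uses rate $\gamma/3$ in place of $\infty$. By (8), this adds at most $6K_m2^J/\gamma\le12K_mT_m/\gamma$. Summing over agents,
$$\mathrm{Reg}\le8M+32\gamma\ln|\mathcal F|+22W/\gamma=8M+54\sqrt{W\ln|\mathcal F|}.\qquad∎$$
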